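# Regression Coresets: Sharp Risk Constants for Every Power Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

A weighted subset with slightly more than $d$ rows may fit some discarded observations very badly, and squared loss records only one moment of this error. We determine the leading term of the worst-case cost for every power loss. For $1<p<\infty$, the best weighted fit on $d+k$ rows has worst-case $\ell_p^p$ loss ratio
$$(1+o(1))\,d^{p-1}\max_{h>k}\frac{h-k}{h^p}$$
as $d/k\to\infty$, uniformly in $k\ge1$, with the maximum taken over integers. Orthogonal simplex blocks are therefore asymptotically extremal for every exponent. Under a moment condition, a single weighted least-squares fit meets the sharp bounds for a whole interval of moments of the standardized residuals. The result also gives sharp constants for losses of bounded growth.

## 1 Introduction

A fit on $d+k$ weighted rows has only $k$ observations beyond those needed for interpolation. How large must its residuals on the remaining data be? The answer depends on the loss. Higher powers penalize a few large errors more heavily, so a good selection for squared loss need not be good for them.

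Hanneke et al. [1, 2] introduced the worst-case squared-loss ratio $R_d(n)$ and proved $R_d(d)=d+1$ and $R_d(2d)=1$. Zhang [3] gave a harmonic lower bound from orthogonal simplex blocks, crediting also an independent preprint of Dewa, and conjectured that it is exact. Mantis Discovery [4] and Liu and Wang [5] confirmed this for $n\ge3d/2$. For smaller budgets, Theorem 3.3 of [4] gives a recursive upper bound. Once $d\ge2k+3$, that bound equals $(d+1)/(k+1)$, whereas the harmonic bound is asymptotic to $d/(4k)$. All these results concern squared loss.

Theorem 3.1 gives matching upper and lower bounds for every exponent $p>1$. Its constant is sharp for each fixed $k$ and for every $k=o(d)$. Theorem 3.2 is stronger: it controls an interval of residual moments with one support and one fit. Corollary 3.3 treats losses that are not powers.

**Prior work and techniques.** We use the description of attainable fits by bounded faces from [4]. The lower bound evaluates the blocks of [3] in a different norm. Lewis's change of density [6] underlies row sampling for $\ell_p$ regression [7]; such sampling aims at relative error near zero and uses many more rows [7, 8]. Bounding a residual through a positive circuit, and then averaging over a circuit decomposition, appears in Liu and Wang [5]. Here we apply that argument to an exponentially reweighted relation, which turns an average bound into a tail bound. Our rounding step is the elementary two-point case of Dobbins's barycenter theorem [10], iterated under linear constraints in the manner of partial coloring [11]. The final constant comes from the standard extreme-point argument for best $k$-term approximation [12].

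## 2 Regression and pinned fits

Let $X\in\mathbb R^{N\times d}$ have rows $x_i^\top$, and write
$$r_i(w)=x_i^\top w-y_i,\qquad L_p(w)=\sum_i|r_i(w)|^p .$$
For nonnegative weights $a\ne0$, let $w_a$ be the minimum-norm minimizer of $\sum_ia_ir_i(w)^2$. With the convention $0/0=1$, define
$$R_{d,p}(n)=\sup_{X,y}\ \frac{\inf_{|\operatorname{supp}a|\le n}L_p(w_a)}{\min_wL_p(w)} .$$
Thus $R_{d,2}=R_d$. Training with the $p$th power instead of the square gives the same quantity. Indeed, replacing $a_i$ by $a_i|r_i|^{2-p}$ on the nonzero residuals converts one stationarity equation into the other.

Let $w$ lie in the row span of $X$. A set $S$ of rows *pins* $w$ if $e=0$ is the only vector in that span with
$$x_i^\top e=0\quad(i\in S,\ r_i(w)=0),\qquad r_i(w)\,x_i^\top e\ge0\quad(i\in S).$$

**Proposition 2.1** (Attainability [4, Theorem 3.1]). *If $S$ pins $w$, then $w$ is a limit of fits $w_a$ with support $S$.*

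The cited theorem identifies the closure of these fits with the union of the bounded faces of the hyperplanes $r_i=0$, $i\in S$. Pinning says that $S$ spans the row space and that the face containing $w$ has no recession direction. It is unaffected by invertible changes of coordinates and by rescaling observations.

A *standardized system* in dimension $d'$ consists of affine functions $\rho_i(q)=u_i^\top q-b_i$ and weights $\pi_i>0$ with
$$|u_i|=1,\qquad\sum_i\pi_iu_iu_i^\top=I_{d'} .$$
Here $|\cdot|$ is the Euclidean norm, and $\sum_i\pi_i=d'$. We write $\|f\|_p^p=\sum_i\pi_i|f_i|^p$.

**Proposition 2.2** (Change of density [6, 7]). *Let $1<p<\infty$, and let finitely many nonzero vectors $x_i$ span $\mathbb R^{d'}$. There is an invertible $A$ with $\sum_i|Ax_i|^{p-2}(Ax_i)(Ax_i)^\top=I$.*

Setting $w=A^\top q$, $\pi_i=|Ax_i|^p$ and $\rho_i=r_i/|Ax_i|$ gives a standardized system with $L_p=\|\rho\|_p^p$.

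## 3 How much loss do $k$ extra rows remove?

For an integer $k\ge1$, put
$$\Theta_p(k)=\max_{h\in\mathbb N,\ h>k}\frac{h-k}{h^p},\qquad c_p=\frac{(p-1)^{p-1}}{p^p}.$$
Over the reals, the maximum occurs at $h=pk/(p-1)$. The ceiling of this number satisfies $1-k/h\ge1/p$ and $h\le p(k+1)/(p-1)$. Hence
$$c_p(k+1)^{1-p}\le\Theta_p(k)\le c_pk^{1-p}.\tag{1}$$

**Theorem 3.1** (Sharp risk constant). *Let $1<p<\infty$. For all $d,k\ge1$,*
$$R_{d,p}(d+k)\ge\Theta_p(k)\,d^{p-1}.$$
*For every $\varepsilon>0$ there is $C(p,\varepsilon)$ such that, whenever $d\ge C(p,\varepsilon)k$,*
$$R_{d,p}(d+k)\le(1+\varepsilon)\,\Theta_p(k)\,d^{p-1}.$$

| $p$ | $\Theta_p(1)$ | $\Theta_p(2)$ | $\Theta_p(3)$ | $\lim_k k^{p-1}\Theta_p(k)$ |
|---|---|---|---|---|
| $3/2$ | $2/(3\sqrt3)$ | $2/(3\sqrt6)$ | $2/9$ | $2/(3\sqrt3)$ |
| $2$ | $1/4$ | $1/8$ | $1/12$ | $1/4$ |
| $3$ | $1/8$ | $1/27$ | $2/125$ | $4/27$ |
| $4$ | $1/16$ | $1/81$ | $1/256$ | $27/256$ |

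Table 1: Coefficients of $d^{p-1}$. For small $k$, the integrality of $h$ can affect the leading term.

### 3.1 One fit for a range of exponents

The upper bound follows from a statement in which the fit does not depend on the exponent.

**Theorem 3.2** (Simultaneous moments). *Let $1<\alpha\le\beta<\infty$, $K\ge1$ and $\varepsilon>0$. There is $C$ with the following property. Suppose $k\ge1$, $d\ge Ck$, and a standardized system in dimension $d'\le d$ has a point $q_\star$ with*
$$\|\rho(q_\star)\|_\alpha^\alpha\le d,\qquad\|\rho(q_\star)\|_\beta^\beta\le Kd .$$
*Then some point $q$, pinned by at most $d'+k$ rows, satisfies*
$$\|\rho(q)\|_p^p\le(1+\varepsilon)\,\Theta_p(k)\,d^p\qquad\text{for every }p\in[\alpha,\beta].\tag{2}$$

For least squares, take $\pi_i$ to be the leverage scores and $\rho_i=r_i/\sqrt{\pi_i}$. One fit then controls the squared loss together with the higher standardized moments. The constant $K$ affects only how large $d/k$ must be. Thus the leading term of the squared loss is governed by the $\alpha$th moment of the original residuals, with $\alpha$ as close to one as desired.

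The proof has three steps.

1. We move to a face on which almost all residuals are determined, approximately, by a family of representative rows. The reason is that, under a subquadratic loss, interpolating one more row is profitable unless the rows form nearly parallel clusters (Appendix B).
2. We spend the extra rows on positive circuits. If these hold representative residual mass about $kT$, almost no other representative mass can rise above $T$ (Appendix C).
3. We round to a face of small dimension while the other rows continue to follow their representatives (Appendix D).

The large residuals then behave like a vector of $\ell_1$ norm $d$ with its $k$ largest entries removed. This gives $\Theta_p(k)$ (Appendix E).

### 3.2 Losses of bounded growth

**Corollary 3.3** (Other losses). *Let $\ell$ be continuous, even, nondecreasing on $[0,\infty)$, and zero exactly at the origin. Suppose $\ell(\lambda t)\le\lambda^p\ell(t)$ for all $\lambda\ge1$, where $p>1$. If the fits $w_a$ are evaluated by $\sum_i\ell(r_i)$, the worst-case ratio at budget $d+k$ is at most $(1+o(1))\Theta_p(k)d^{p-1}$ as $d/k\to\infty$. This is sharp if $\ell(t)/|t|^p$ has a finite positive limit at zero.*

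The Huber and Cauchy losses satisfy both conditions with $p=2$. Appendix A derives Theorem 3.1 and Corollary 3.3 from Theorem 3.2.

## 4 Limitations

The bounds match only as $d/k\to\infty$. They do not prove the harmonic conjecture at a fixed value of $d/k$. The thresholds produced by the proof are very large and are not uniform as $p\to1$ or $p\to\infty$. The argument uses global minimizers of nonconvex functions, so it does not supply an efficient algorithm. As in [4], the fit is approached by finite weights, with no bound on their conditioning.

## A Proofs for the risk ratios

*Proof of Theorem 3.1.* For the lower bound, let $h$ attain $\Theta_p(k)$. If $h>d$, the claimed bound is below one. Otherwise put $n=\lfloor d/h\rfloor$. In each of $h$ disjoint groups of $n$ coordinates, take the rows $e_1,\dots,e_n,-\sum_je_j$, with labels $x_i^\top w_0-1$. Give each leftover coordinate one row, interpolated by $w_0$. The residuals in each block always sum to $n+1$, and $L_p(w_0)=h(n+1)$.

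A full-rank support of size at most $d+k$ has exactly $n$ rows in at least $h-k$ blocks. It interpolates those rows, so each of these blocks has an omitted residual equal to $n+1$. The ratio is at least
$$(1-k/h)(n+1)^{p-1}\ge\Theta_p(k)d^{p-1}.$$
A singular support returns a vector in one of finitely many proper row spans. As in [3, 4], choosing $w_0$ far from all these spans makes every such fit worse.

For the upper bound, restrict to the row span and discard zero feature rows, which contribute a constant. If the optimal loss is zero, a row basis pins the optimum. Otherwise apply Proposition 2.2 and scale the labels so that the optimum $q_\star$ has $\|\rho(q_\star)\|_p^p=d$. Use Theorem 3.2 with $\alpha=\beta=p$ and $K=1$, followed by Proposition 2.1. □

*Proof of Corollary 3.3.* Fix any $w_0$ in the row span, with residuals $r_i^0$. Restrict to the affine space on which the rows with $r_i^0=0$ remain interpolated. Give every other row the weight $\ell(r_i^0)/|r_i^0|^p$. The preceding argument gives a point $w$, pinned in that space with at most $k$ rows beyond its dimension, such that
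$$\sum_{r_i^0\ne0}\ell(r_i^0)\,|r_i(w)/r_i^0|^p\le(1+o(1))\Theta_p(k)d^{p-1}\sum_i\ell(r_i^0).$$
Adding a basis of the interpolated rows pins $w$ with at most $d+k$ rows. Now use $\ell(r_i)\le\ell(r_i^0)(1+|r_i/r_i^0|^p)$.

For sharpness, replace the unit residuals in the block example by $t\to0$. Singular fits still have a residual of magnitude at least one, so their ratio tends to infinity. □

## B Representative rows

The remaining appendices prove Theorem 3.2. Since $\sum_i\pi_i\le d$, Hölder's inequality gives $\|\rho(q_\star)\|_p^p\le d$ for $1\le p\le\alpha$. We may therefore assume $\alpha\le3/2$. Fix $0<\varepsilon\le1/(\beta+10)$. Positive constants $C,c$ depend only on $\alpha,\beta$, and it suffices to prove (2) with $1+C\varepsilon$.

Given a point $q_0$, put $I=\{j:\rho_j(q_0)\ne0\}$ and
$$s_j(q)=\frac{\rho_j(q)}{\rho_j(q_0)}\quad(j\in I),\qquad F=\{e:u_j^\top e=0\text{ for }j\notin I\}.$$
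Let $v_j$ be the linear part of $s_j$ on $F$, and let
$$P=\{q\in q_0+F:s_j(q)\ge0\text{ for }j\in I\}.$$
Unspecified sums over $j$ range over $I$.

**Lemma B.1** (Representatives). *For every $\eta>0$ there is $K_1=K_1(\alpha,\beta,K,\varepsilon,\eta)$ such that some $q_0$ and $\lambda\ge1$ have the following properties. Write $z=d/\lambda$ and $\theta_j=|\rho_j(q_0)|/\lambda$.*

*(a) $\|\rho(q_0)\|_\beta^\beta\le K_1d$. Throughout $P$,*
$$\sum_j\pi_j\theta_j^\alpha s_j\le2z,\qquad\|\rho\|_1\le2d/\varepsilon .$$
*In particular, $P$ is a polytope.*

*(b) There are $M\subseteq I$ with $|M|\le(1+3\varepsilon)z$ and disjoint sets $J_i\subseteq I$, $i\in M$, such that*
$$\sum_{j\in J_i}\pi_j\theta_j^p\le1+\varepsilon\qquad(\alpha\le p\le\beta).$$

*(c) Put $\hat v_j=v_i$ for $j\in J_i$, and $\hat v_j=0$ outside these sets. There are Euclidean vectors $g_j$ with $\sum_j|g_j|\le\eta z$ and*
$$\sum_j\pi_j\theta_j^\alpha\bigl(v_j(e)-\hat v_j(e)\bigr)^2\le\Bigl|\sum_jv_j(e)g_j\Bigr|^2\qquad(e\in F).$$

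*Proof.* Choose positive numbers $\tau,\zeta,\gamma$ in this order, each sufficiently small in terms of $\alpha,\beta,\varepsilon,\eta$ and its predecessors.

**The minimizer.** Let $D(q)$ be $d'$ minus the rank of the rows whose residual vanishes at $q$. Over $q\in\mathbb R^{d'}$ and $\lambda\ge1$, minimize
$$\Psi=\lambda^{1-\alpha}\|\rho\|_\alpha^\alpha+(\alpha-1)\lambda D(q)+\varepsilon\|\rho\|_1+\gamma d\log\lambda+\gamma d\log\Bigl(1+\frac{\|\rho\|_\beta^\beta}{Kd}\Bigr).$$
This function is lower semicontinuous and coercive, so it has a minimizer $(q_0,\lambda)$. Its terms are nonnegative, and $\Psi(q_\star,1)\le(\alpha+\varepsilon+\gamma)d\le2d$. Thus we may take $K_1=Ke^{2/\gamma}$.

Put $D=\dim F$ and $S=\sum_j\pi_j\theta_j^\alpha$. Comparison with $(q_\star,1)$ and the right derivative in $\lambda$ give
$$S+(\alpha-1)D+\varepsilon\sum_j\pi_j\theta_j\le(\alpha+\varepsilon+\gamma)z,\qquad(\alpha-1)(S-D)\le\gamma z.\tag{3}$$
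Define
$$\nu_j=\frac{\pi_j|\rho_j(q_0)|^\beta}{Kd+\|\rho(q_0)\|_\beta^\beta},\qquad\omega_j=\alpha\pi_j\theta_j^\alpha+\varepsilon\pi_j\theta_j+\beta\gamma z\nu_j .$$
Stationarity along $F$ says $\sum_j\omega_jv_j=0$. Adding the inequalities in (3) and using $\sum_j\nu_j\le1$, we obtain on $P$
$$\sum_j\omega_js_j=\sum_j\omega_j\le(\alpha+2\varepsilon)z\le2z .$$
This proves (a), and also $S\le(1+2\varepsilon)z$.

**Interpolating one more row.** For $\xi\in[-2,1]$, set
$$\psi_p(\xi)=(1-\xi)^p-1+p\xi=p(p-1)\xi^2\int_0^1(1-t)(1-t\xi)^{p-2}\,dt .$$
The ratio $\psi_p(\xi)/\xi^2$ is bounded and equals $p-1$ at $\xi=1$. For $p=\alpha<2$, its derivative on $[-2,1)$ is bounded below by a positive constant. Hence, for some $c\le1/6$,
$$\psi_\alpha(\xi)\le(\alpha-1)\xi^2\bigl(1-c(1-\xi)\bigr),\qquad\psi_\beta(\xi)\le C\xi^2\bigl(1-c(1-\xi)\bigr).$$

Let $e\in F$ have $\xi_j=v_j(e)\in[-2,1]$ for all $j$, with $\max_j\xi_j=1$. Then $D(q_0-e)\le D-1$. Minimality of $\Psi$, concavity of the logarithm, and $\sum_j\omega_j\xi_j=0$ give
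$$\alpha-1\le\sum_j\pi_j\theta_j^\alpha\psi_\alpha(\xi_j)+\gamma z\sum_j\nu_j\psi_\beta(\xi_j).$$
With $\mu_j=\pi_j\theta_j^\alpha+C\gamma z\nu_j$ for a suitable $C$, it follows that
$$1+c\sum_j\mu_j\xi_j^2(1-\xi_j)\le\sum_j\mu_j\xi_j^2 .\tag{4}$$

Give $F$ the inner product $\langle e,e'\rangle=\sum_j\mu_jv_j(e)v_j(e')$, with norm $|\cdot|_\mu$, and use it to identify each $v_j$ with a vector. Then $\sum_j\mu_jv_j\otimes v_j$ is the identity. Every nonzero $e$ has a multiple with $\max_j|\xi_j|=\max_j\xi_j=1$, so (4) implies $|v_j|_\mu\le1$. By (3),
$$\sum_j\mu_j(1-|v_j|_\mu^2)=\sum_j\mu_j-D\le C\gamma z,\qquad\sum_j\mu_j\le(1+2\varepsilon+C\gamma)z .\tag{5}$$

**Clusters.** Write $B_i(t)=\{j:|v_j-v_i|_\mu\le t\}$. Suppose $|v_i|_\mu^2\ge1-\zeta$. Apply (4) to $e=v_i/\max_j\langle v_j,v_i\rangle$, whose denominator lies in $[1-\zeta,1]$. The right side of (4) is at most $1+3\zeta$. Outside $B_i(\tau)$ we have $\langle v_j,v_i\rangle<1-\tau^2/2$, and therefore $\xi_j\le1-\tau^2/4$. Thus
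$$\sum_{j\notin B_i(\tau)}\mu_j\langle v_j,v_i\rangle^2\le C\zeta/\tau^2 .\tag{6}$$
The same sum over all $j$ equals $|v_i|_\mu^2$, and $1-3\tau\le\langle v_j,v_i\rangle\le1$ on $B_i(2\tau)$. Consequently
$$\mu(B_i(\tau))\ge1-\tau,\qquad\mu(B_i(2\tau))\le1+C\tau .\tag{7}$$

**Residual sizes within a cluster.** For $e\in F$, standardization gives
$$G(e):=\sum_j\pi_j\theta_j^2v_j(e)^2=\frac{|e|^2}{\lambda^2}\ge\max_j\theta_j^2v_j(e)^2 .$$
The rows with $\theta_j>1/\zeta$ have total $\pi$-weight at most $2z\zeta^\alpha$. By counting eigenvalues, there is a subspace $F'\subseteq F$ of codimension at most $2z\zeta^\alpha/\tau$ on which these rows contribute at most $\tau G(e)$.

Call $i$ *regular* if $|v_i|_\mu^2\ge1-\zeta$ and $\operatorname{dist}_\mu(v_i,F')^2\le\zeta$. The sum $\sum_i\mu_i\operatorname{dist}_\mu(v_i,F')^2$ equals the codimension of $F'$. With (5), this bounds the $\mu$-mass of the other indices by
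$$C\gamma z/\zeta+2z\zeta^{\alpha-1}/\tau\le\tau^2z .\tag{8}$$

For regular $i$, let $e$ be the $\mu$-orthogonal projection of $v_i$ onto $F'$, and put $H=\max_{j\in B_i(2\tau)}\theta_j$. Then $|e|_\mu\le1$, and $v_j(e)\ge1-3\tau$ on $B_i(2\tau)$. Since $|e-v_i|_\mu^2\le\zeta$, estimate (6) remains true with $v_j(e)$ in place of $\langle v_j,v_i\rangle$. Using $\pi_j\theta_j^2\le\mu_j\theta_j^{2-\alpha}$, we find
$$(1-\tau)(1-3\tau)^2H^2\le(1-\tau)G(e)\le H^{2-\alpha}+C\zeta^{\alpha-1}/\tau^2\le H^{2-\alpha}+\tau .$$
Hence $H\le1+C\tau$.

**Choice of representatives.** Let $M$ be a maximal set of regular indices whose vectors have mutual $\mu$-distance greater than $2\tau$. Assign every index within distance $2\tau$ of $M$ to a nearest member. The resulting sets satisfy $B_i(\tau)\subseteq J_i\subseteq B_i(2\tau)$ and cover all regular indices. Equations (5) and (7) bound $|M|$. Also
$$\sum_{j\in J_i}\pi_j\theta_j^p\le(1+C\tau)^{p-\alpha}\mu(J_i)\le1+\varepsilon .$$
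This proves (b).

Let $B$ be the positive square root of $\sum_j\mu_j(v_j-\hat v_j)\otimes(v_j-\hat v_j)$. By (5) and (8), $\operatorname{tr}B^2\le9\tau^2z$. Put $g_j=\mu_jBv_j$, in the Euclidean space $(F,|\cdot|_\mu)$. Then $\sum_jv_j(e)g_j=Be$, which gives the displayed inequality in (c). Finally, Cauchy–Schwarz gives
$$\sum_j|g_j|_\mu\le(2z\operatorname{tr}B^2)^{1/2}\le\eta z .\qquad\square$$

## C Spending the extra rows

A *flat* is a nonempty affine subspace of $q_0+F$ cut out by equations $s_j=0$. A *relation* on an affine space $A$ is a coefficient vector $b$ for which $\sum_jb_js_j$ is constant on $A$.

A set $V\subseteq I$ is *balanced* on $A$ if it is the support of a nonnegative relation. The empty set is allowed. The *nullity* of $V$ is the dimension of the space of relations supported in $V$. A balanced set of nullity one is a *positive circuit*. Decomposition into extreme rays writes every nonnegative relation as a sum of nonnegative relations supported on positive circuits.

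**Lemma C.1** (Reducing nullity). *Let $V$ be balanced with nullity at most $t$, and give its members nonnegative masses. For every integer $1\le t'\le t$, some balanced subset of nullity at most $t'$ carries at least a fraction $t'/t$ of the mass.*

*Proof.* If the nullity is $n\ge2$, the nonnegative relations supported in $V$ form a pointed cone of dimension $n$. It has at least $n$ facets. No coordinate in $V$ vanishes on two facets, because two facets span the whole relation space. The index sets lost by the facets are therefore disjoint, and one of them has at most $1/n$ of the mass. The support of that facet is balanced and has nullity $n-1$. Repeat until the nullity is at most $t'$. □

Put $k_0=\lceil(1-2\varepsilon)k\rceil$. On $P$, define
$$\mathcal L(q)=\log\Bigl(1+\frac{\|\rho(q)\|_\beta^\beta}{K_1d}+\frac{\sum_j|g_j|s_j(q)}{\eta z}\Bigr).$$
Then $\mathcal L(q_0)\le\log3$. As a function of the coordinates $s_j$, it satisfies
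$$\partial_j\mathcal L\ge0,\qquad\sum_js_j\,\partial_j\mathcal L\le\beta .\tag{9}$$

**Lemma C.2** (A slice with bounded representatives). *For every $\delta>0$ there is $K_2=K_2(\beta,\varepsilon,\delta)$, independent of $\eta$, with the following property. There are an affine slice $\Sigma$ of $P$, a point $q_1\in\Sigma$, a number $T>0$, and a partition $M=M_0\cup M_1\cup M_2$ such that:*

*(a) A point in the relative interior of an $n$-dimensional face of $\Sigma$ is pinned by at most $d'+(1+\varepsilon)k_0+n$ rows.*

*(b) On $\Sigma$, the coordinates in $M_0$ are constant, those in $M_1$ are at most $T$, and*
$$k_0T+\sum_{i\in M_1}s_i\le(1+C\varepsilon)z .$$

*(c) $\sum_{i\in M_2}s_i(q_1)\le\delta z$ and $\mathcal L(q_1)\le K_2$.*

*Proof.* **Total representative mass.** Let $\bar q$ minimize $\sum_{i\in M}s_i+\varepsilon z\mathcal L$ over $P$. The minimum is at most $(1+5\varepsilon)z$, so $\mathcal L(\bar q)\le2/\varepsilon$. Let $\bar A$ be the flat defined by all coordinates vanishing at $\bar q$. By stationarity, the coefficients $\mathbf 1_M(j)+\varepsilon z\,\partial_j\mathcal L(\bar q)$ form a relation on $\bar A$. Together with (9), this gives
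$$\sum_{i\in M}s_i\le\bigl(1+(\beta+5)\varepsilon\bigr)z\le2z\qquad\text{on }P\cap\bar A.\tag{10}$$

**An extremal choice of circuits.** Consider tuples $(A,V,t,q)$ in which

- $A\subseteq\bar A$ is a flat and $q\in P\cap A$;
- $V$ is balanced on $A$;
- $t\ge k_0$ is an integer at least as large as the nullity of $V$.

For such a tuple, put
$$A'=\{q'\in A:s_j(q')=s_j(q)\text{ for }j\in V\},\qquad\Sigma=P\cap A',$$
$$U_i=\max_\Sigma s_i,\qquad W=\sum_{i\in V\cap M}s_i(q).$$
Choose $Q>0$ with $3(\beta+2)e^{-Q\varepsilon}\le\varepsilon\delta$. Set $\phi(x)=\exp(Q\min\{k_0x/z,3\})$ and $\chi=\varepsilon^2e^{-3Q}/2$, and maximize
$$\frac{k_0}{t}W-\varepsilon z\frac{t}{k_0}-\chi\sum_{i\in M}\phi(U_i)s_i(q)-\chi z\mathcal L(q).\tag{11}$$
There are finitely many pairs $(A,V)$, and the expression tends to $-\infty$ with $t$. The linear programming values $U_i$ are continuous in $q$. A maximizer therefore exists. Choose one with $\dim A$ minimal, and call its point $q_1$. Until the last paragraph of the proof, $s_j$ means $s_j(q_1)$.

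By (10), the third term of (11) has magnitude at most $\varepsilon^2z$. We make three comparisons.

First, comparison with $(\bar A,\varnothing,k_0,\bar q)$ gives
$$\mathcal L(q_1)\le K_2:=3/\chi+2/\varepsilon .$$

Second, use Lemma C.1 to replace $t$ by $k_0$, keeping $A$ and $q_1$. The first term of (11) does not decrease. Hence $t\le(1+\varepsilon)k_0$.

Third, call a coordinate *free* if it is nonconstant on $A'$, and let $Z$ be a positive circuit of free coordinates on $A'$. Its relation lifts to a relation on $A$ supported in $V\cup Z$. Adding a large multiple of a positive relation of $V$ shows that $V\cup Z$ is balanced. Its nullity is one more than that of $V$. Replacing $(V,t)$ by $(V\cup Z,t+1)$ does not increase any $U_i$. Maximality therefore gives
$$\sum_{i\in Z\cap M}s_i\le\frac Wt+\frac{\varepsilon z(t+1)}{k_0^2}\le T_0:=\frac{W+3\varepsilon z}{k_0}.\tag{12}$$

**The tail bound.** No free coordinate vanishes at $q_1$. Otherwise we could add its equation to $A$. This would leave the relations of $V$ unchanged and would not increase any $U_i$, contradicting the minimality of $\dim A$.

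Thus $q_1$ is interior to $\Sigma$ in $A'$. Moving within $\Sigma$ changes neither $W$ nor the $U_i$. By stationarity, the coefficients
$$b_j=\mathbf 1_M(j)\phi(U_j)+z\,\partial_j\mathcal L(q_1)\qquad(j\text{ free})$$
form a nonnegative relation on $A'$. Decompose it as $\sum_Zb^Z$ over positive circuits. Since all coordinates are nonnegative on $\Sigma$,
$$b_i^ZU_i\le\sum_jb_j^Zs_j\qquad(i\in Z).$$
Multiply by $s_i$, sum over $i\in Z\cap M$, and then sum over $Z$. Equations (9) and (12) give
$$\sum_{i\in M\text{ free}}\phi(U_i)\,s_i\,(U_i-T_0)\le\beta zT_0 .\tag{13}$$

Put $T=T_0+\varepsilon z/k_0$, so that $T\le3z/k_0$ and $\phi(T)=e^{Q\varepsilon}\phi(T_0)$. Let $M_0$ consist of the nonfree representatives, $M_1$ of the free ones with $U_i\le T$, and $M_2$ of the rest. The negative terms in (13) sum to at least $-2zT_0\phi(T_0)$. Therefore
$$\frac{\varepsilon z}{k_0}\,e^{Q\varepsilon}\sum_{i\in M_2}s_i\le(\beta+2)zT_0 .$$
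The choice of $Q$ completes the proof of (c).

**Mass and support.** The coordinates in $V\cap M$ belong to $M_0$ and sum to $W$ throughout $\Sigma$. Since $k_0T=W+4\varepsilon z$, part (b) follows from (10).

For (a), select rows in four groups, and consider a direction $e$ satisfying the pinning conditions for them.

1. Take $d'-\dim A$ interpolated rows defining $A$. They force $e$ to be parallel to $A$.
2. Take $V$, which has at most $\dim A-\dim A'+t$ rows. Its positive relation forces $e$ to be parallel to $A'$.
3. Take $\dim A'-n$ further interpolated rows defining the face. They force $e$ to be parallel to that face.
4. The face is bounded, so the remaining normals positively span its dual space. A positive basis in dimension $n$ has at most $2n$ members [9]. These rows force $e=0$.

The total is at most $d'+t+n$. □

## D Rounding to a small face

**Lemma D.1** (Repeated halving). *Let $\Sigma$ be an affine slice of $P$ on which $\|\rho\|_1\le\Lambda$. Given Euclidean vectors $f_j$, write*
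$$f(e)=\sum_jv_j(e)f_j,\qquad\Omega(q)=\sum_j|f_j|s_j(q).$$
*For every $q_1\in\Sigma$ and real $\kappa>0$, some $q_2$ in a face of $\Sigma$ of dimension at most $6\kappa$ satisfies*
$$|f(q_2-q_1)|\le C\,\Omega(q_1)/\sqrt\kappa,$$
$$\|\rho(q_2)-\rho(q_1)\|_{\beta+2}^{\beta+2}\le C\bigl(\|\rho(q_1)\|_\beta^\beta+\Lambda^\beta\kappa^{1-\beta}\bigr)\Lambda^2/\kappa^2 .$$

*Proof.* **One round.** Let the current point $q$ lie in the relative interior of a face of dimension $D$, and fix a real $n>0$. We consider steps $e$ parallel to this face with
$$|v_j(e)|\le s_j(q)\quad\text{for all }j.\tag{14}$$

The matrix $Y=\sum_{f_j\ne0}s_jf_jf_j^\top/|f_j|$ has trace $\Omega(q)$. Require $f(e)$ to be orthogonal to its eigenvectors with eigenvalue above $\Omega(q)/n$. These are at most $n$ linear conditions. Under (14), Cauchy–Schwarz gives
$$|f(e)|^2\le\sum_js_j|f_j^\top f(e)|\le\bigl(\Omega(q)\,f(e)^\top Yf(e)\bigr)^{1/2}.$$
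Hence
$$|f(e)|\le\Omega(q)/\sqrt n.\tag{15}$$

Apply the same argument to the vectors $\pi_j\rho_j(q_0)u_j$, for which the associated linear map is $e\mapsto e$. At most $n$ more conditions give $|e|\le\Lambda/\sqrt n$.

Finally, require $e$ to be orthogonal to the eigenvectors of $\sum_j\pi_j|\rho_j(q)|^\beta u_ju_j^\top$ with eigenvalue above $\|\rho(q)\|_\beta^\beta/n$. Again there are at most $n$. The increment $\Delta_j=u_j^\top e$ has $|\Delta_j|\le|\rho_j(q)|$, so
$$\|\Delta\|_{\beta+2}^{\beta+2}\le\|\rho(q)\|_\beta^\beta\,\Lambda^2/n^2 .\tag{16}$$
Interpolating with $\|\Delta\|_1\le\Lambda$ gives
$$\|\Delta\|_\beta\le\|\rho(q)\|_\beta^{\vartheta}\bigl(\Lambda n^{1/\beta-1}\bigr)^{1-\vartheta},\qquad\vartheta=\frac{\beta-1}{\beta+1}.\tag{17}$$

Suppose that $l$ homogeneous linear conditions are imposed in total. In the resulting subspace, (14) defines a symmetric polytope. Choose a vertex $e$. Its tight constraints have rank at least $D-l$, and each of them produces a new zero at $q+e$ or at $q-e$. One of these two points therefore lies in a face of dimension at most $(D+l)/2$. Move to that point.

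**Iteration.** Choose $J$ with $2^{-J}d\le\kappa$. Run rounds $i=J,J-1,\dots,0$ with $n_i=\kappa2^i/(i+1)^2$. In every round except the last, impose one more condition to keep $\Omega$ constant. If $D_i$ is the dimension before round $i$, then $D_{i-1}\le(D_i+3n_i+1)/2$. Thus
$$D_0\le1+2^{-J}d+3\kappa\sum_{i\ge1}(i+1)^{-2}\le1+3\kappa .$$
The final dimension is at most $1/2+3\kappa$. Being an integer, it is at most $6\kappa$.

Summing (15) proves the first estimate. Let $N$ be the largest value of $\|\rho\|_\beta$ along the sequence. Summing (17) gives
$$N\le\|\rho(q_1)\|_\beta+CN^\vartheta\bigl(\Lambda\kappa^{1/\beta-1}\bigr)^{1-\vartheta}.$$
Hence $N\le2\|\rho(q_1)\|_\beta+C\Lambda\kappa^{1/\beta-1}$. Insert this bound into (16) and sum the $(\beta+2)$-norms of the increments. □

## E The simultaneous moment bound

We need one elementary inequality. If $b_1\ge b_2\ge\dots\ge0$ is a finite sequence with sum at most $B$, then
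$$\sum_{i>k}b_i^p\le\Theta_p(k)B^p .\tag{18}$$
Indeed, the sequence is a convex combination of zero and the sequences having $h$ initial entries equal to $B/h$. The left side is convex.

*Proof of Theorem 3.2.* Let $\delta>0$ be a number to be chosen in terms of $\alpha,\beta,\varepsilon$. Take $K_2$ from Lemma C.2, put $\eta=\delta e^{-K_2}$, and apply Lemmas B.1 and C.2. The bound on $\mathcal L(q_1)$ gives
$$\sum_j|g_j|s_j(q_1)\le\delta z,\qquad\|\rho(q_1)\|_\beta^\beta\le e^{K_2}K_1d .$$
Since $\|\rho\|_p^p\le d+\|\rho\|_\beta^\beta$, a sufficiently large value of $d/k$ ensures
$$\|\rho(q_1)\|_p^p\le\varepsilon^pd\,(d/k)^{p-1}\qquad(\alpha\le p\le\beta).\tag{19}$$

Apply Lemma D.1 with $\kappa=\varepsilon k/6$, $\Lambda=2d/\varepsilon$, and $f_j=(g_j,\mathbf 1_{M_2}(j)\mathbf e_j)$, where the $\mathbf e_j$ are orthonormal. Here $\Omega(q_1)\le2\delta z$. By Lemma C.2(a), the number of rows needed to pin the resulting point $q_2$ is at most
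$$d'+k_0+2\varepsilon k<d'+k+1 .$$
It is therefore at most $d'+k$.

Write $m=z/k$ and $\sigma_j=s_j(q_2)-s_j(q_1)$. Put $\hat\sigma_j=\sigma_i$ if $j\in J_i$ with $i\in M_1$, and $\hat\sigma_j=0$ otherwise. Lemma D.1 and (19) give
$$\sum_j\pi_j|\theta_j\sigma_j|^{\beta+2}\le C_\varepsilon zm^{\beta+1}.\tag{20}$$
Since $\sigma_i=0$ on $M_0$, Lemma B.1(b),(c) and Lemma D.1 give
$$\sum_j\pi_j\theta_j^\alpha(\sigma_j-\hat\sigma_j)^2\le4|f(q_2-q_1)|^2\le C_\varepsilon\delta^2zm.\tag{21}$$
The constant $C_\varepsilon$ depends only on $\alpha,\beta,\varepsilon$.

Fix $p\in[\alpha,\beta]$ and numbers $L\ge1\ge\xi>0$. We bound $\sum_{\sigma_j>0}\pi_j(\theta_j\sigma_j)^p$ by assigning each index to the first applicable class.

1. Indices with $\theta_j\sigma_j>Lm$ contribute at most $C_\varepsilon L^{-2}zm^{p-1}$, by (20). Every other index satisfies
$$\pi_j(\theta_j\sigma_j)^p\le(Lm)^{p-\alpha}\pi_j\theta_j^\alpha\sigma_j^\alpha .$$
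2. Indices with $\sigma_j\le\xi m$ contribute at most $2L^{\beta-\alpha}\xi^{\alpha-1}zm^{p-1}$. This uses Lemma B.1(a) and $\sigma_j\le s_j(q_2)$.
3. Indices with $|\sigma_j-\hat\sigma_j|>\varepsilon\sigma_j$ have $\sigma_j^\alpha\le(\xi m)^{\alpha-2}\varepsilon^{-2}(\sigma_j-\hat\sigma_j)^2$. By (21), they contribute at most $C_\varepsilon\varepsilon^{-2}L^{\beta-\alpha}\xi^{\alpha-2}\delta^2zm^{p-1}$.
4. Each remaining index lies in some $J_i$ with $i\in M_1$, and has $\sigma_j\le s_i(q_2)/(1-\varepsilon)$. By Lemma B.1(b), these indices contribute at most $(1+C\varepsilon)\sum_{i\in M_1}s_i(q_2)^p$.

Choose $L$, then $\xi$, and then $\delta$, so that each of the first three contributions is at most $\varepsilon zm^{p-1}$. These choices do not depend on $p$, $K_1$ or $K_2$.

For the fourth class, place $k_0$ copies of $T$ in front of the numbers $s_i(q_2)$, $i\in M_1$, sorted in decreasing order. Lemma C.2(b) and (18) give
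$$\sum_{i\in M_1}s_i(q_2)^p\le(1+C\varepsilon)\Theta_p(k_0)z^p .$$
Either $k_0=k$, or $2\varepsilon k\ge1$ and $(k+1)/k_0\le(1+2\varepsilon)/(1-2\varepsilon)$. In both cases (1) gives $\Theta_p(k_0)\le(1+C\varepsilon)\Theta_p(k)$. It also gives $zm^{p-1}\le C\Theta_p(k)z^p$. Consequently
$$\sum_{\sigma_j>0}\pi_j(\theta_j\sigma_j)^p\le(1+C\varepsilon)\Theta_p(k)z^p .$$

Finally, $|\rho_j(q_2)|\le|\rho_j(q_1)|+\lambda\theta_j\max\{\sigma_j,0\}$ for $j\in I$, and all other residuals vanish. Since $\lambda z=d$, the triangle inequality, (1) and (19) yield
$$\|\rho(q_2)\|_p^p\le(1+C\varepsilon)\Theta_p(k)d^p .$$
The point $q_2$ is the same for every $p\in[\alpha,\beta]$, which proves (2). □
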